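# Learning a Quantum State from Wrong Hypotheses: Optimal Approximation Factors in Bures Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

A list of candidate quantum states rarely contains the state that a device really prepares. We ask how closely a learner can compete with the best of $M$ arbitrary mixed states, in squared Bures distance, using a number of copies that does not depend on the dimension. We determine the optimal approximation factors. They are $2$ if the learner may output any state, $3$ if it outputs weights on the hypotheses, and $2+\sqrt2$ if it must select one hypothesis. Each factor is attained up to a slack $\eta$, with additive error $\varepsilon$ and failure probability $\delta$, from $O(\ln^4(M/\eta\delta)/\eta^3\varepsilon)$ copies. The case $M=2$ settles the quantum robust testing problem raised by Modak, Balakrishnan and Suresh. The same method attains the optimal factor $2$ in trace distance. The proofs combine a variance decomposition for the Bures distance with a general reduction to shadow tomography.

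## 1 Introduction

In quantum hypothesis selection, a learner receives copies of an unknown state $\rho$ and descriptions of states $\sigma_1,\dots,\sigma_M$. It must describe a state that is nearly as close to $\rho$ as the best hypothesis. Nothing is assumed about $\rho$. Since the dimension is exponential in the number of qubits, the number of copies should not depend on it.

The quality of a state preparation is usually reported as a fidelity, or equivalently as a Bures distance. For pure hypotheses, the squared fidelity is the expectation of a known observable and can simply be estimated. For mixed hypotheses it cannot be estimated from a dimension-free number of copies, and the learner must lose a constant factor. The question is which factor.

For two probability distributions, Modak, Balakrishnan and Suresh [20] place the factor between $2+\sqrt2$ and $3+2\sqrt2$, and they leave the quantum version as an open direction. That version does not reduce to the classical one. No single measurement preserves all the relevant distances. Moreover, a measurement gives lower bounds on distances, while the learner needs an upper bound on its own error.

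**Contributions:** We determine the optimal factor for arbitrary noncommuting hypotheses and three kinds of output.

| Task | Output | Loss $L$ | Optimal factor $C$ |
|---|---|---|---|
| Aggregation | a state $\hat\tau$ | $D^2(\rho,\hat\tau)$ | $2$ |
| Weighting | a probability vector $w$ | $\sum_i w_iD^2(\rho,\sigma_i)$ | $3$ |
| Selection | an index $i$ | $D^2(\rho,\sigma_i)$ | $2+\sqrt2$ |

Here $D$ is the Bures distance. The number of copies is independent of the dimension and polylogarithmic in $M$. For any fixed slack in the factor, it has the optimal order $1/\varepsilon$ in the additive error (Theorem 5). The main tool is a reduction that turns an inequality about random states into a measurement procedure (Theorem 4). It also gives aggregation in trace distance with factor $2$, compared with the factor $3.01$ of the selection algorithm in [2].

## 2 Relevant prior work

For distributions in total variation, Yatracos' method [22] selects with factor $3$. Bousquet, Kane and Moran [8] showed that this is optimal for selection and that aggregation attains $2$, matching a lower bound from [11]. A nearly optimal sample size was obtained in [7]. Robust tests and estimators for the Hellinger distance are developed in [3, 4], and [20] studies their best possible constant. All of these works use classical samples, on which every test statistic can be evaluated at once.

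Bădescu and O'Donnell [2] select among quantum states with factor $3.01$ in trace distance, using $\tilde O(\ln^3M/\varepsilon^2)$ copies. Converting this guarantee bounds the squared Bures error only by the square root of the optimal error, so it gives no constant factor. Agnostic tomography in the sense of [15] concerns pure hypotheses. We know of no earlier determination of the factors above for mixed states. Collective measurements are necessary for our copy bound: by the Pauli lower bound in [12], measuring copies one at a time can require $\Omega(\sqrt M)$ copies even when $\rho$ is one of the hypotheses.

Shadow tomography [1] estimates many expectations from few copies. We need a dimension-free version, for which we claim no novelty. The strategy of fixing a prior by minimax and iterating the pretty good measurement is due to [16]. The near-optimality of that measurement goes back to [5], and to [19] for squared error. We include a short proof of the version we use.

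Several other ingredients have classical counterparts. The gain from averaging predictors is a variance [17], and Masegosa [18] handles such a term through a loss on two independent draws. We use both devices for matrix square roots. Our reduction uses the minimax step of Blackwell approachability [6], with multi-scale [9] and second-order [10] exponential weights. Our lower bounds hide mass on a random sparse set, as in [8, 11, 20].

## 3 Background

A *state* is a positive semidefinite $d\times d$ matrix of trace one. For positive semidefinite $A,B$, define
$$F(A,B)=\|\sqrt A\sqrt B\|_1,\qquad D^2(A,B)=\operatorname{tr}A+\operatorname{tr}B-2F(A,B).$$
The function $D$ is a metric, $D^2$ is convex in each argument, and $D^2\le2$ on states.

The learner knows $\sigma_1,\dots,\sigma_M$, where $M\ge2$, and may perform any measurement on $\rho^{\otimes n}$. We write
$$\mathrm{opt}=\min_jD^2(\rho,\sigma_j).$$
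A procedure has the *guarantee* $(c,\varepsilon,\delta)$ if, for every state $\rho$, its loss satisfies $L\le c\cdot\mathrm{opt}+\varepsilon$ with probability at least $1-\delta$.

Random matrices, written in bold, take finitely many values. All constants in $O(\cdot)$ are universal.

### 3.1 Two descriptions of the Bures distance

A *factor* of $A$ is a $d\times e$ matrix $P$ with $e\ge d$ and $PP^*=A$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and the real Frobenius inner product.

**(U)** (Uhlmann [21].) Factors $P,Q$ of $A,B$ of the same shape satisfy $D(A,B)\le\|P-Q\|$. For every $P$, some $Q$ gives equality. We call such a $Q$ *aligned* with $P$.

**(FC)** (Fuchs and Caves [14].) If $p,q$ are the diagonals of $A,B$ in an orthonormal basis, then $\sum_x(\sqrt{p_x}-\sqrt{q_x})^2\le D^2(A,B)$. Some basis gives equality.

### 3.2 Minimax and shadow tomography

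Let $U$ be a compact convex subset of a finite-dimensional space, and let $h(u,z)$ be concave and continuous in $u$ for every $z$ in an arbitrary set. Fan's minimax theorem [13] gives
$$\max_{u\in U}\inf_zh(u,z)=\inf_\mu\max_{u\in U}\mathbb E_{z\sim\mu}h(u,z),\tag{1}$$
where $\mu$ ranges over finitely supported distributions.

**Theorem 1 (Dimension-free shadow tomography).** *Let $0\preceq E_1,\dots,E_N\preceq I$ and $\delta\in(0,1/2)$. There is a measurement on $O(\ln^3(N/\delta))$ copies that, for every state $\rho$, estimates all the numbers $\operatorname{tr}(E_k\rho)$ to within $1/8$ with probability at least $1-\delta$.*

The proof is in Appendix A.1.

## 4 The best hypothesis cannot be matched

Suppose that $\rho$ consists of very many blocks, each perturbed independently. A learner with few copies never sees a block twice, so it can learn only the average block. Its loss, however, depends on the individual blocks. This obstruction is already present for diagonal states.

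**Theorem 2.** *Fix one of the three tasks and a number $c$ below its factor $C$. There are $M$ and $\varepsilon,\delta>0$ such that, for every $n$, some list of $M$ states admits no $n$-copy procedure with guarantee $(c,\varepsilon,\delta)$.*

*Proof sketch.* Each hypothesis is uniform outside one region. The true state hides the mass of one region on a sparse random set, and the sample does not reveal which region. The selection case is due to [20]. Appendix A.2 treats all three tasks with one construction. ∎

The next two sections show that noncommutativity creates no further loss.

## 5 Variance bounds for the Bures distance

We first study an idealized learner that faces a random matrix $\boldsymbol\rho$ and knows only its mean. The effect of the randomness can be summarized by one smaller matrix and one variance term.

**Lemma 1.** *Let $\boldsymbol\rho$ be a random positive semidefinite matrix whose mean is a state $\tau$, and let $\sigma$ be a state. There is a matrix $0\preceq\kappa\preceq\tau$ such that, with $v=\operatorname{tr}(\tau-\kappa)$,*
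$$\mathbb ED^2(\boldsymbol\rho,\omega)\le D^2(\kappa,\omega)+v\quad\text{for every state }\omega,$$
*with equality at $\omega=\sigma$.*

The proof is in Appendix A.3. The lemma is exact at the comparator $\sigma$ and is an upper bound at every possible output. This yields all three constants.

**Theorem 3 (Oracle bounds).** *Let $c_\star=2+\sqrt2$. For every state $\tau$ there are a probability vector $w^\tau$ and scores $0\le\ell^\tau_i\le c_\star D^2(\tau,\sigma_i)$ with the following property. For every random positive semidefinite $\boldsymbol\rho$ with mean $\tau$, and all $i,j$,*

*(a)* $\ \mathbb ED^2(\boldsymbol\rho,\tau)\le2\,\mathbb ED^2(\boldsymbol\rho,\sigma_j)$,

*(b)* $\ \sum_lw_l^\tau\,\mathbb ED^2(\boldsymbol\rho,\sigma_l)\le3\,\mathbb ED^2(\boldsymbol\rho,\sigma_j)$,

*(c)* $\ \mathbb ED^2(\boldsymbol\rho,\sigma_i)\le c_\star\,\mathbb ED^2(\boldsymbol\rho,\sigma_j)+\ell_i^\tau-\ell_j^\tau$.

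*Proof sketch.* Part (a) follows from $D^2(\kappa,\tau)\le v$. For (b), we place factors of all the matrices in one space and compare two independent draws. For (c), (FC) reduces the claim to a scalar inequality, which holds because $1/c_\star+1/(c_\star-2)=1$. The full proof is in Appendix A.4. ∎

Part (c) is stated with scores because scores, unlike indices, can be averaged. An index of smallest score satisfies the bound with factor $c_\star$.

## 6 Learning from oracle bounds

Theorem 3 uses the whole matrix $\tau$, which cannot be learned from a dimension-free number of copies. We now remove this requirement for a general decision problem.

Let $\mathcal A$ be a convex set of actions. Let $g_1(\rho,a),\dots,g_N(\rho,a)$, with $N\ge2$, be real functions that are convex in $a$. Let $\Delta_1,\dots,\Delta_N$ be nonnegative functions on states that are $1$-Lipschitz for $D$.

**Assumption 1.** *For every state $\tau$ there is an action $a_\tau$ such that, for every $k$ and every random state $\boldsymbol\rho$,*
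$$\mathbb Eg_k(\boldsymbol\rho,a_\tau)\le D^2(\mathbb E\boldsymbol\rho,\tau)\qquad\text{and}\qquad g_k(\tau,a_\tau)\ge-\Delta_k(\tau)^2.$$

**Theorem 4.** *Suppose Assumption 1 holds. Given a state $\omega_0$, numbers $\gamma,r_0\in(0,1]$ and $\delta\in(0,1/2)$, there is a procedure using*
$$O\!\left(\frac{\ln^4(N/\gamma\delta)}{\gamma^2r_0^2}\right)$$
*copies whose output $a$ satisfies, for every $\rho$ and with probability at least $1-\delta$,*
$$g_k(\rho,a)\le300\gamma\big(\Delta_k(\rho)^2+D^2(\rho,\omega_0)+r_0^2\big)\quad\text{for all }k.$$

*Proof sketch.* Duality bounds $g_k(\rho,a_\tau)$ by the expectation of an observable minus a second moment. We run exponential weights over $k$, choosing the states $\tau$ so that the weighted expectation is small. Theorem 1 supplies all the gains in each round. The second moment absorbs both the estimation error and the second-order term of the regret. The full proof is in Appendix A.5. ∎

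### 6.1 Aggregation, weighting and selection

**Theorem 5 (Main result).** *Fix one of the three tasks, with its factor $C\in\{2,\,3,\,2+\sqrt2\}$. Let $0<\varepsilon\le\eta\le1$ and $\delta\in(0,1/2)$. For any $M$ states in any finite dimension, there is a procedure with guarantee $(C+\eta,\varepsilon,\delta)$ that uses*
$$O\!\left(\frac{\ln^4(M/\eta\delta)}{\eta^3\,\varepsilon}\right)$$
*copies.*

*Proof sketch.* By (U), the bounds of Theorem 3 are stable when the mean moves away from $\tau$, which gives Assumption 1. Repeated use of Theorem 4 for aggregation produces a good center $\omega_0$, and one more use gives the result. The full proof is in Appendix A.6. ∎

The procedure does not need to know $\mathrm{opt}$. Since $\mathrm{opt}\le2$, taking $\eta=\varepsilon$ and rescaling attains the factor $C$ itself with $O(\varepsilon^{-4}\ln^4(M/\varepsilon\delta))$ copies. Together with Theorem 2, this proves the table in Section 1.

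For fixed $\eta$, the order $1/\varepsilon$ is necessary even when $\mathrm{opt}=0$. Indeed, the procedure must distinguish two hypotheses at squared distance $5\varepsilon$, whose $n$-th tensor powers have fidelity $(1-5\varepsilon/2)^n$.

The guarantees also hold for the infidelity $1-F^2=D^2-D^4/4$, which is a concave, nondecreasing, $1$-Lipschitz function of $D^2$ that vanishes at zero.

### 6.2 Robust testing

Take $M=2$, and suppose that one of $D^2(\rho,\sigma_1)$ and $D^2(\rho,\sigma_2)$ is promised to be at least $c$ times the other. Finding the closer hypothesis is the quantum version of the problem in [20].

Let $c>c_\star$, and put $\eta=\min\{1,(c-c_\star)/2\}$ and $\varepsilon=\eta D^2(\sigma_1,\sigma_2)/8c$. The larger squared distance $L'$ is at least $D^2(\sigma_1,\sigma_2)/4$, so
$$(c_\star+\eta)\,\mathrm{opt}+\varepsilon\le\frac{c-\eta}{c}L'+\frac{\eta}{2c}L'<L'.$$
Selection therefore finds the closer hypothesis. For fixed $c$ and $\delta$, the number of copies has order $1/D^2(\sigma_1,\sigma_2)$, as in testing without misspecification. The construction in Appendix A.2 rules out a dimension-free test for $c<c_\star$. The optimal quantum slack factor is thus $2+\sqrt2$.

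### 6.3 Trace distance

Write $d_{\rm tr}(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$.

**Theorem 6.** *For $\varepsilon\in(0,1]$ and $\delta\in(0,1/2)$, there is a procedure using $O(\varepsilon^{-4}\ln^4(M/\varepsilon\delta))$ copies whose output satisfies*
$$d_{\rm tr}(\rho,\hat\tau)\le2\min_jd_{\rm tr}(\rho,\sigma_j)+\varepsilon$$
*with probability at least $1-\delta$.*

The proof is in Appendix A.7. The factor $2$ is optimal already for diagonal states [8, 11].

## 7 Discussion

The optimal factors for arbitrary quantum hypotheses are forced by commuting examples. The obstruction is the variance $v$ of Lemma 1, which a learner with few copies cannot observe. Noncommutativity changes how the learner must measure, but it does not change the factors.

Two questions remain. We have not shown that the exponents of $\ln M$ and $1/\eta$ are optimal. Three of the four logarithms come from Theorem 1, which is used as a black box, so any better dimension-free bound for it improves ours. Also, our measurements are obtained from the minimax theorem, and we make no claim about their computational cost.

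## References

[1] S. Aaronson. Shadow tomography of quantum states. STOC, 2018.

[2] C. Bădescu and R. O'Donnell. Improved quantum data analysis. STOC, 2021.

[3] Y. Baraud. Estimator selection with respect to Hellinger-type risks. *Probab. Theory Related Fields*, 2011.

[4] Y. Baraud and L. Birgé. Rho-estimators revisited: general theory and applications. *Ann. Statist.*, 2018.

[5] H. Barnum and E. Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. *J. Math. Phys.*, 2002.

[6] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

[7] O. Bousquet, M. Braverman, K. Efremenko, G. Kol and S. Moran. Statistically near-optimal hypothesis selection. FOCS, 2021.

[8] O. Bousquet, D. Kane and S. Moran. The optimal approximation factor in density estimation. COLT, 2019.

[9] S. Bubeck, N. Devanur, Z. Huang and R. Niazadeh. Online auctions and multi-scale online learning. EC, 2017.

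[10] N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Mach. Learn.*, 2007.

[11] S.-O. Chan, I. Diakonikolas, R. Servedio and X. Sun. Near-optimal density estimation in near-linear time using variable-width histograms. NeurIPS, 2014.

[12] S. Chen, J. Cotler, H.-Y. Huang and J. Li. Exponential separations between learning with and without quantum memory. FOCS, 2021.

[13] K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci.*, 1953.

[14] C. Fuchs and C. Caves. Mathematical techniques for quantum communication theory. *Open Syst. Inf. Dyn.*, 1995.

[15] S. Grewal, V. Iyer, W. Kretschmer and D. Liang. Agnostic tomography of stabilizer product states. Preprint, 2024.

[16] F. G. Jeronimo, Q. Huang and L. Liu. Dimension-free polylogarithmic quantum shadow tomography. Preprint, 2026. (Cited from memory; no proof below relies on it.)

[17] A. Krogh and J. Vedelsby. Neural network ensembles, cross validation, and active learning. NeurIPS, 1994.

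[18] A. R. Masegosa. Learning under model misspecification: applications to variational and ensemble methods. NeurIPS, 2020.

[19] H. K. Mishra, L. Lami and M. M. Wilde. Near-optimal performance of square-root measurement for general score functions and quantum ensembles. Preprint, 2025.

[20] E. Modak, S. Balakrishnan and A. T. Suresh. On robust hypothesis testing with respect to the Hellinger distance. arXiv:2510.16750.

[21] A. Uhlmann. The "transition probability" in the state space of a \*-algebra. *Rep. Math. Phys.*, 1976.

[22] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

## A Proofs

### A.1 Proof of Theorem 1

Put $\lambda=16\ln(6N/\delta)$ and $m=\lceil7\lambda^2\rceil$. We use $\lceil\lambda\rceil$ rounds of $m$ fresh copies.

The measurements on these copies with outcomes in $\{0,\frac18,\dots,1\}^N$ form a compact convex set, and the success probability is affine in the measurement. By (1), it suffices to succeed with probability $1-\delta$ when the state is $\rho_X$ and $X$ has a known, finitely supported prior.

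**One round.** Let $\pi$ be the current posterior of $X$. Put $A_x=\pi_x\rho_x^{\otimes m}$ and $S=\sum_xA_x$, and take inverses on the support of $S$. Perform the measurement $\{S^{-1/2}A_yS^{-1/2}\}_y$, completed arbitrarily off that support. Its outcome $Y$ satisfies
$$\Pr(X=x,Y=y)=\operatorname{tr}(A_xS^{-1/2}A_yS^{-1/2}),$$
so $Y$ also has law $\pi$.

For a real function $h$, let $A_h=\sum_xh(x)A_x$. For every Hermitian $O$, two applications of Cauchy–Schwarz give
$$(\operatorname{tr}A_hO)^2\le\|S^{-1/4}A_hS^{-1/4}\|^2\,\operatorname{tr}(S^{1/2}OS^{1/2}O)\le\mathbb E[h(X)h(Y)]\,\operatorname{tr}(SO^2).\tag{2}$$

Fix one of the operators $E=E_k$ and put $f(x)=\operatorname{tr}(E\rho_x)$. Let $\bar E$ be the average of $E$ over the $m$ tensor positions. Take $h_\pm=e^{\pm\lambda f/2}$ and $O_\pm=e^{\pm\lambda\bar E/2}$. In the state $\rho_x^{\otimes m}$, the observable $\bar E$ is distributed as an average of $m$ independent $[0,1]$-valued variables with mean $f(x)$. Jensen's inequality and Hoeffding's lemma give
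$$\operatorname{tr}(A_{h_\pm}O_\pm)\ge\mathbb E_\pi h_\pm^2,\qquad\operatorname{tr}(SO_\pm^2)\le e^{\lambda^2/8m}\,\mathbb E_\pi h_\pm^2.$$
By (2),
$$\mathbb E\big(h_\pm(X)-h_\pm(Y)\big)^2\le2(1-e^{-\lambda^2/8m})\,\mathbb E_\pi h_\pm^2\le\tfrac1{28}\mathbb E_\pi h_\pm^2.\tag{3}$$

**A contracting potential.** Define
$$\Phi(\pi)=\big(\mathbb E_\pi e^{\lambda f}\;\mathbb E_\pi e^{-\lambda f}\big)^{1/2},\qquad e_\pm(Y)=\mathbb E\big[(h_\pm(X)-h_\pm(Y))^2\mid Y\big]^{1/2}.$$
By the triangle inequality in $L^2$, the next posterior $\pi'$ satisfies
$$\Phi(\pi')\le\big(h_+(Y)+e_+(Y)\big)\big(h_-(Y)+e_-(Y)\big).$$
Since $h_+h_-=1$, Cauchy–Schwarz and (3) give
$$\mathbb E\Phi(\pi')\le1+\Big(\tfrac2{\sqrt{28}}+\tfrac1{28}\Big)\Phi(\pi)\le1+\tfrac12\Phi(\pi).$$
Initially $\Phi\le e^{\lambda/2}$. After the last round, therefore, $\mathbb E\Phi\le2+2^{-\lambda}e^{\lambda/2}\le3$.

**The estimate.** For the final posterior $\pi$, put
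$$\hat f=\frac1{2\lambda}\ln\frac{\mathbb E_\pi e^{\lambda f}}{\mathbb E_\pi e^{-\lambda f}}\in[0,1].$$
Then $\mathbb E_\pi e^{\pm\lambda(f-\hat f)}=\Phi(\pi)$, and Markov's inequality gives
$$\Pr\big(|f(X)-\hat f|>1/16\big)\le6e^{-\lambda/16}=\delta/N.$$
Rounding to a multiple of $1/8$ adds at most $1/16$. The measurements did not depend on $k$, so a union bound finishes the proof. ∎

### A.2 Proof of Theorem 2

Index a basis by triples $(i,u,z)\in[M]\times[B]\times[B]$, called region, row and column. Let $\sigma_j$ be diagonal and uniform outside region $j$.

Draw $J\in[M]$ and $V(1),\dots,V(B)\in[B]$ independently and uniformly. Let $\rho$ be diagonal, with mass $1/MB^2$ at every point outside region $J$ and mass $1/MB$ at each point $(J,u,V(u))$. With $\alpha=1-1/M$, we have $F(\rho,\sigma_J)=\sqrt\alpha$, and so $\mathrm{opt}\le2(1-\sqrt\alpha)$.

Any measurement on $\rho^{\otimes n}$ is a randomized function of $n$ independent samples from the diagonal. Fix $n$ and let $B\to\infty$. With probability $1-o(1)$ the sampled rows are distinct. Conditionally on this event, $J$ is uniform and independent of the sample.

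Let $q$ be the diagonal of the output state. For weighting, take the output to be a hypothesis drawn from $w$. By (FC), its fidelity with $\rho$ is at most
$$\sum_{i\ne J}\sum_{u,z}\sqrt{\frac{q(i,u,z)}{MB^2}}+\sum_u\sqrt{\frac{q(J,u,V(u))}{MB}}.$$

In the second sum, the sampled rows contribute at most $\sqrt{n/B}$. In every other row, $V(u)$ is still uniform given $J$ and $q$, so those rows together contribute at most $B^{-1/2}$ in expectation.

The first sum has expectation $\alpha\,\mathbb E\sum_{i,u,z}\sqrt{q(i,u,z)/MB^2}+o(1)$. The inner sum is at most $1$, and it equals $\sqrt\alpha$ when the output is a hypothesis.

The expected loss is thus at least $2(1-\alpha)-o(1)$ for aggregation and $2(1-\alpha^{3/2})-o(1)$ for weighting. Dividing the leading terms by $2(1-\sqrt\alpha)$ gives $1+\sqrt\alpha$ and $1+\sqrt\alpha+\alpha$, which tend to $2$ and $3$ as $M\to\infty$. A guarantee $(c,\varepsilon,\delta)$ would bound the expected loss by $2c(1-\sqrt\alpha)+\varepsilon+2\delta$. This is a contradiction for large $M$ and small $\varepsilon,\delta$, all chosen independently of $n$.

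For selection, take $M=2$. The output differs from $J$ with probability $1/2-o(1)$. In that case its fidelity with $\rho$ is $(2B)^{-1/2}$, so its loss is $2-o(1)$. Since $\mathrm{opt}\le2-\sqrt2$ and $2/(2-\sqrt2)=2+\sqrt2$, the claim follows. ∎

### A.3 Proof of Lemma 1

Let $\mathbf P$ be a factor of $\boldsymbol\rho$ aligned with $\sqrt\sigma$. Put $\bar P=\mathbb E\mathbf P$ and $\kappa=\bar P\bar P^*$. Then
$$\tau-\kappa=\mathbb E(\mathbf P-\bar P)(\mathbf P-\bar P)^*\succeq0,\qquad v=\mathbb E\|\mathbf P-\bar P\|^2.$$
For every fixed $R$,
$$\mathbb E\|\mathbf P-R\|^2=\|\bar P-R\|^2+v.$$
Taking $R$ to be a factor of $\omega$ aligned with $\bar P$ proves the inequality. Taking $R=\sqrt\sigma$ gives $\mathbb ED^2(\boldsymbol\rho,\sigma)\ge D^2(\kappa,\sigma)+v$, which proves the equality. ∎

### A.4 Proof of Theorem 3

Given $\boldsymbol\rho$ and $j$, take $\kappa$ and $v$ from Lemma 1 with $\sigma=\sigma_j$.

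**Part (a).** The matrices $[\sqrt\kappa,\,0]$ and $[\sqrt\kappa,\,\sqrt{\tau-\kappa}]$ are factors of $\kappa$ and $\tau$, so $D^2(\kappa,\tau)\le v$. Hence
$$\mathbb ED^2(\boldsymbol\rho,\tau)\le2v\le2\,\mathbb ED^2(\boldsymbol\rho,\sigma_j).$$

**Part (b).** By Lemma 1, it suffices to find $w$ such that
$$\sum_lw_lD^2(\kappa,\sigma_l)\le2\operatorname{tr}(\tau-\kappa)+3D^2(\kappa,\sigma_j)$$
for all $j$ and all $0\preceq\kappa\preceq\tau$. By (1), it is enough to satisfy this in expectation for a given finitely supported random pair $(J,\kappa)$. We take $w$ to be the law of $J$.

Fix the factor $R=[\sqrt\tau,\,0]$ of shape $d\times2d$. Two factors of the same matrix and shape differ by a unitary on the right. Thus $R=[\sqrt\kappa,\,\sqrt{\tau-\kappa}]\,W$ for a unitary $W$ depending on $\kappa$. Let $Q_0$ be a factor of $\sigma_J$ aligned with $\sqrt\kappa$, and put
$$P=[\sqrt\kappa,\,0]\,W,\qquad Q=[Q_0,\,0]\,W,\qquad x=R-P,\qquad y=P-Q.$$
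Then $\langle x,y\rangle=0$, $\|x\|^2=\operatorname{tr}(\tau-\kappa)$ and $\|y\|^2=D^2(\kappa,\sigma_J)$.

Let primes denote an independent copy, and let bars denote means. Since $P-Q'=x'+y'-x$,
$$\mathbb ED^2(\kappa,\sigma_{J'})\le\mathbb E\|x'+y'-x\|^2=2\,\mathbb E\|x\|^2+\mathbb E\|y\|^2-2\langle\bar x,\bar x+\bar y\rangle.$$
Finally, $-2\langle\bar x,\bar x+\bar y\rangle\le\frac12\|\bar y\|^2\le\frac12\mathbb E\|y\|^2$, which gives the required bound.

**Part (c).** We first show that, for $0\preceq\kappa,\kappa'\preceq\tau$ and every state $\sigma$,
$$D^2(\kappa,\sigma)\le c_\star D^2(\kappa',\sigma)+\operatorname{tr}(\tau-\kappa')+(c_\star-2)\operatorname{tr}(\tau-\kappa).\tag{4}$$
Choose a basis that gives equality in (FC) for $(\kappa,\sigma)$. Passing to diagonals preserves the left side and does not increase the right side. So it suffices to show, for $0\le x,y\le t$ and $s\ge0$, that
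$$(x-s)^2\le c_\star(y-s)^2+(t^2-y^2)+(c_\star-2)(t^2-x^2).$$

If $x\ge y$, this follows from $(x-s)^2\le(y-s)^2+x^2-y^2$. If $x\le y$, it suffices to show
$$(x-s)^2+(c_\star-2)x^2\le c_\star(y-s)^2+(c_\star-2)y^2.$$
The left side is convex in $x$, so we check the endpoints. The case $x=y$ is clear. The case $x=0$ is Cauchy–Schwarz applied to $s=(s-y)+y$, because $1/c_\star+1/(c_\star-2)=1$. This proves (4).

Now define
$$\ell_i^\tau=\min_{0\preceq\kappa'\preceq\tau}\big[c_\star D^2(\kappa',\sigma_i)+\operatorname{tr}(\tau-\kappa')\big].$$
The choice $\kappa'=\tau$ gives the stated upper bound on $\ell_i^\tau$. Lemma 1 and (4) give
$$\mathbb ED^2(\boldsymbol\rho,\sigma_i)\le\ell_i^\tau+(c_\star-1)v.$$
The choice $\kappa'=\kappa$ in $\ell_j^\tau$ gives
$$\ell_j^\tau+(c_\star-1)v\le c_\star\big(D^2(\kappa,\sigma_j)+v\big)=c_\star\,\mathbb ED^2(\boldsymbol\rho,\sigma_j).$$
Together these prove (c). ∎

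### A.5 Proof of Theorem 4

**Step 1: observables that bound $g_k$.** For states $\omega,\tau$, let $p,q$ be their diagonals in a basis that gives equality in (FC). Let $G$ be diagonal with entries $(\sqrt p-\sqrt q)/(\sqrt p+\sqrt q)$, where $0/0=0$. This is the test function of [4]. It satisfies
$$\operatorname{tr}(\omega-\tau)G=D^2(\omega,\tau)\ge\operatorname{tr}(\omega+\tau)G^2.$$
Consequently,
$$D^2(\omega,\tau)\le\max_{-I\preceq G\preceq I}\big[2\operatorname{tr}(\omega-\tau)G-\operatorname{tr}(\omega+\tau)G^2\big].$$
The bracket is concave in $G$ and affine in $\omega$. By Assumption 1 and (1), for each $\tau$ and $k$ there is a single $-I\preceq G=G_{\tau,k}\preceq I$ such that, for all states $\rho$,
$$g_k(\rho,a_\tau)\le x_{\tau,k}(\rho)-y_{\tau,k}(\rho),\tag{5}$$
where
$$x_{\tau,k}(\rho)=2\operatorname{tr}(\rho-\tau)G,\qquad y_{\tau,k}(\rho)=\operatorname{tr}(\rho+\tau)G^2.$$

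Let $P,R$ be aligned factors of $\rho,\tau$, and write $D=D(\rho,\tau)$. Evaluating (5) at the state $\tau$ shows that $\|GR\|\le\Delta_k(\tau)$. Hence $\|GP\|\le\Delta_k(\tau)+D$. Since $x_{\tau,k}(\rho)=2\langle P-R,\,G(P+R)\rangle$, we have $|x_{\tau,k}(\rho)|\le2D(\|GP\|+\|GR\|)$. It follows that
$$|x_{\tau,k}(\rho)|\le2\big(D+\Delta_k(\tau)\big)^2,\qquad x_{\tau,k}(\rho)^2\le8D^2\,y_{\tau,k}(\rho).\tag{6}$$

**Step 2: a run at radius $r$.** Let $\mathcal B$ be the compact convex set of states within distance $r$ of $\omega_0$. Put
$$u_k=\Delta_k(\omega_0)+3r,\qquad T=\lceil24\ln N/\gamma\rceil,\qquad m=\lceil6/(\gamma r^2)\rceil.$$
The run has $T$ rounds. Round $t$ produces numbers $\hat z_{t,k}$, and it uses the probability vector
$$w_{t,k}\propto\exp\Big(\tfrac1{24}\sum_{t'<t}\hat z_{t',k}\Big).$$

Choose a finitely supported distribution $\mu_t$ on $\mathcal B$ such that
$$\sum_kw_{t,k}\,u_k^{-2}\,\mathbb E_{\tau\sim\mu_t}x_{\tau,k}(\omega)\le\gamma\quad\text{for all }\omega\in\mathcal B.\tag{7}$$
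It exists by (1), because the expression is affine in $\omega$ and vanishes when $\mu_t$ is the point mass at $\omega$.

For the true state, write
$$X_{t,k}=u_k^{-2}\,\mathbb E_{\mu_t}x_{\tau,k}(\rho),\qquad Y_{t,k}=u_k^{-2}\,\mathbb E_{\mu_t}y_{\tau,k}(\rho),$$
and drop the indices when they are clear. The observable
$$O=u_k^{-2}\,\mathbb E_{\mu_t}\Big[2\big(G-\operatorname{tr}(\tau G)I\big)-\tfrac23\big(G^2+\operatorname{tr}(\tau G^2)I\big)\Big]$$
is known to the learner and has mean $X-\frac23Y$ in the state $\rho$. Standard deviation is a seminorm that vanishes on multiples of $I$. The standard deviation of $O$ is therefore at most
$$u_k^{-2}\,\mathbb E_{\mu_t}\big[2\|G\sqrt\rho\|+\tfrac23\|G^2\sqrt\rho\|\big]\le\frac{8\sqrt Y}{3u_k}.$$

Let $Z$ be the average that would be obtained by measuring $O$ on $m$ copies. Three standard deviations of $Z$ are at most
$$8\sqrt{\frac{Y}{mu_k^2}}\le\frac Y3+\frac{48}{mu_k^2}<\frac Y3+\gamma.$$
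By Chebyshev's inequality,
$$\Pr\big(X-Y-\gamma<Z<X-\tfrac13Y+\gamma\big)\ge\tfrac89.$$

For each $k$ and each grid point $z\in\gamma\mathbb Z\cap[-3,4]$, the probability $\Pr(Z\le z)$ is the expectation of a known projector in the state $\rho^{\otimes m}$. There are at most $8N/\gamma$ such projectors. Estimate all these probabilities by applying Theorem 1 to fresh copies of $\rho^{\otimes m}$.

Let $\hat z_{t,k}$ be the smallest grid point whose estimate is at least $1/2$. If there is none, reject the run. From now on, suppose that all estimates are accurate to $1/8$. Since $1/9+1/8<1/2$, we have two facts:

* (i) Whenever $\hat z_{t,k}$ is defined, $\hat z_{t,k}>X-Y-\gamma$.
* (ii) If a grid point $z$ is at least $X-\frac13Y+\gamma$, then $\hat z_{t,k}$ is defined and is at most $z$.

After $T$ rounds, accept the run if $\sum_t\hat z_{t,k}\le4\gamma T$ for every $k$. Its output is
$$a=\frac1T\sum_t\mathbb E_{\tau\sim\mu_t}a_\tau.$$

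**Step 3: an accepted run is correct.** Convexity, (5) and (i) give
$$g_k(\rho,a)\le\frac{u_k^2}T\sum_t(X_{t,k}-Y_{t,k})\le5\gamma u_k^2.\tag{8}$$
This holds whether or not $\rho\in\mathcal B$.

**Step 4: the run is accepted if $\rho\in\mathcal B$.** In this case $D(\rho,\tau)+\Delta_k(\tau)\le u_k$ for all $\tau\in\mathcal B$. By (6) and Jensen's inequality, $|X|\le2$ and $X^2\le8Y$.

Put $U=X-X^2/24$, so that $U\ge X-Y/3$. The interval $[U+\gamma,U+2\gamma]$ lies in $[-3,4]$ and contains a grid point. By (ii), $\hat z_{t,k}\le U+2\gamma$. Since $e^{s-s^2}\le1+s$ for $s\ge-1/2$,
$$e^{\hat z_{t,k}/24}\le e^{2\gamma/24}\big(1+X_{t,k}/24\big).$$
By (7), $\sum_kw_{t,k}e^{\hat z_{t,k}/24}\le e^{3\gamma/24}$. Multiplying over the rounds gives
$$\sum_k\exp\Big(\tfrac1{24}\sum_t\hat z_{t,k}\Big)\le Ne^{3\gamma T/24}.$$
Hence $\sum_t\hat z_{t,k}\le24\ln N+3\gamma T\le4\gamma T$ for every $k$.

**Step 5: the unknown radius.** Try $r=2^sr_0$ for $s=0,1,\dots$, up to the first value that is at least $\sqrt2$. Return the output of the first accepted run, or any action if none is accepted. In run $s$, give each use of Theorem 1 the failure probability $\delta2^{-s-1}/T$. Then all estimates are accurate with probability at least $1-\delta$.

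Write $D_0=D(\rho,\omega_0)$. By Step 4, some run with $r\le\max\{r_0,2D_0\}$ is accepted. For the first accepted run,
$$u_k^2\le\big(\Delta_k(\rho)+7D_0+3r_0\big)^2\le59\big(\Delta_k(\rho)^2+D_0^2+r_0^2\big).$$
With (8), this proves the bound.

Run $s$ uses $O\big(Tm\,(\ln(N/\gamma\delta)+s)^3\big)$ copies, where $m=O(4^{-s}/\gamma r_0^2)$. Summing over $s$ gives the stated total. ∎

### A.6 Proof of Theorem 5

**Step 1: moving the mean.** Let a random state $\boldsymbol\rho$ take the values $\rho_x$ with probabilities $p_x>0$, and put $e=D(\mathbb E\boldsymbol\rho,\tau)$. The block row $[\sqrt{p_x\rho_x}]_x$ is a factor of $\mathbb E\boldsymbol\rho$. Let $[R_x]_x$ be an aligned factor of $\tau$, and let $\boldsymbol\rho'$ take the corresponding values $R_xR_x^*/p_x$. Then
$$\mathbb E\boldsymbol\rho'=\tau,\qquad\mathbb ED^2(\boldsymbol\rho,\boldsymbol\rho')\le e^2.$$
Fix $\beta\in(0,1/10]$. For every state $\omega$, the triangle inequality and Young's inequality give
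$$\begin{aligned}(1-\beta)\,\mathbb ED^2(\boldsymbol\rho,\omega)&\le\mathbb ED^2(\boldsymbol\rho',\omega)+e^2/\beta,\\ \mathbb ED^2(\boldsymbol\rho',\omega)&\le(1+\beta)\,\mathbb ED^2(\boldsymbol\rho,\omega)+2e^2/\beta.\end{aligned}\tag{9}$$

**Step 2: checking Assumption 1.** For aggregation and weighting, the action is the output, with loss $L(\rho,a)$. Set
$$g_j(\rho,a)=\tfrac\beta8\big[(1-\beta)L(\rho,a)-(1+\beta)CD^2(\rho,\sigma_j)\big],\qquad\Delta_j=D(\cdot,\sigma_j).$$
For selection, the action is a vector $\ell\in\mathbb R^M$, and the output is an index minimizing $\ell_i$. Use $M^2$ functions,
$$g_{ij}(\rho,\ell)=\tfrac\beta8\big[(1-\beta)D^2(\rho,\sigma_i)-(1+\beta)CD^2(\rho,\sigma_j)-\ell_i+\ell_j\big],$$
with $\Delta_{ij}=\max\{D(\cdot,\sigma_i),D(\cdot,\sigma_j)\}$. All these functions are convex in the action.

Take $a_\tau=\tau$, $w^\tau$ or $\ell^\tau$, according to the task. Applying Theorem 3 to $\boldsymbol\rho'$ and using (9) gives
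$$\mathbb Eg_k(\boldsymbol\rho,a_\tau)\le\tfrac18(1+2C)e^2\le e^2.$$
The bounds on the scores give
$$g_k(\tau,a_\tau)\ge-\tfrac\beta8(2+\beta)C\,\Delta_k(\tau)^2\ge-\Delta_k(\tau)^2.$$
So Assumption 1 holds.

**Step 3: one application of Theorem 4.** Take $\gamma=\beta^2/2400$. Use the resulting bound with $j$ a best hypothesis. For selection, also take $i$ to be the selected index, so that $\ell_j-\ell_i\ge0$. In every case $\Delta_k(\rho)^2\le L+\mathrm{opt}$, and so
$$(1-\beta)L\le(1+\beta)C\,\mathrm{opt}+\beta\big(L+\mathrm{opt}+D^2(\rho,\omega_0)+r_0^2\big).$$
Since $\beta\le1/10$ and $C\le2+\sqrt2$, this implies
$$L\le(C+15\beta)\,\mathrm{opt}+\tfrac54\beta\big(D^2(\rho,\omega_0)+r_0^2\big).\tag{10}$$

**Step 4: finding a center.** Let $S=\lceil\log_2(\eta/\varepsilon)\rceil$, and let $\tau_0$ be any state. For $s=1,\dots,S$, obtain $\tau_s$ by applying Step 3 for aggregation, with center $\tau_{s-1}$, $\beta=1/10$, $r_0^2=2^{-s}$ and failure probability $\delta2^{s-S-2}$. By (10),
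$$D^2(\rho,\tau_s)\le\tfrac72\mathrm{opt}+\tfrac18\big(D^2(\rho,\tau_{s-1})+2^{-s}\big).$$
By induction, $D^2(\rho,\tau_s)\le4\,\mathrm{opt}+2^{1-s}$ for all $s\le S$, with probability at least $1-\delta/2$. The number of copies used is
$$O\Big(\sum_{s\le S}2^s\big(\ln(M/\delta)+S-s\big)^4\Big)=O\Big(\frac\eta\varepsilon\ln^4(M/\delta)\Big).$$

**Step 5: the final run.** Apply Step 3 to the required task, with center $\tau_S$, $\beta=\eta/20$, $r_0^2=\varepsilon/\eta$ and failure probability $\delta/2$. By (10),
$$L\le(C+20\beta)\,\mathrm{opt}+\tfrac{15}4\beta\,\varepsilon/\eta\le(C+\eta)\,\mathrm{opt}+\varepsilon.$$
Here $\gamma$ has order $\eta^2$, so this run uses $O(\ln^4(M/\eta\delta)/\eta^3\varepsilon)$ copies. ∎

### A.7 Proof of Theorem 6

Aligned factors $P,Q$ of two states satisfy $\|PP^*-QQ^*\|_1\le2\|P-Q\|$, so $d_{\rm tr}\le D$. For a random state $\boldsymbol\rho$ with mean $\bar\rho$, the triangle inequality and convexity give
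$$\mathbb Ed_{\rm tr}(\boldsymbol\rho,\tau)\le\mathbb Ed_{\rm tr}(\boldsymbol\rho,\sigma_j)+d_{\rm tr}(\sigma_j,\bar\rho)+d_{\rm tr}(\bar\rho,\tau)\le2\,\mathbb Ed_{\rm tr}(\boldsymbol\rho,\sigma_j)+D(\bar\rho,\tau).$$

Let the actions be states, and put
$$g_j(\rho,a)=\varepsilon\big[d_{\rm tr}(\rho,a)-2d_{\rm tr}(\rho,\sigma_j)\big]-\varepsilon^2/4.$$
Since $\varepsilon D-\varepsilon^2/4\le D^2$, Assumption 1 holds with $a_\tau=\tau$ and $\Delta_j=\sqrt3$.

Apply Theorem 4 with any center, $r_0=1$ and $\gamma=\varepsilon^2/2400$. It gives $g_j(\rho,a)\le1800\gamma=3\varepsilon^2/4$ for every $j$, which is the claim. ∎
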